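# Optimal Sample Size of Sequential Tests for Average Treatment Effects in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many units an adaptive experiment needs to reject a zero average treatment effect (ATE) with a nonparametric anytime valid test. For level $\alpha$ and a small effect $\Delta$, sharp iterated-logarithm boundaries under the Neyman allocation need about $2V^*\{\log(1/\alpha)+\log\log(1/\Delta)\}/\Delta^2$ units, where $V^*$ is the minimized semiparametric efficiency bound. We show that this is not the limit. Along every regular path of alternatives, we prove a lower bound over all designs and tests and attain its constant, uniformly in $\alpha$. The efficiency bound multiplies only $\log(1/\alpha)$. The iterated logarithm is governed by the Fisher information of the path. Below an explicit threshold it has no first-order cost, and above that threshold the Neyman allocation is generally suboptimal. A single procedure obtains such gains near every distribution without conditional treatment effects and loses nothing elsewhere to first order. Inverting it gives nonparametric confidence sequences that, when the effect is homogeneous, can be asymptotically narrower than those based on $V^*$ by an arbitrarily large factor.

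## 1 Introduction

An experimenter can save units by adapting the treatment-assignment probability and by stopping early. Kato, Ishihara, Honda, and Narita (2020) combine the two. They learn the Neyman allocation, estimate the ATE with the adaptive augmented inverse probability weighting (A2IPW) estimator, and monitor it with a boundary based on the law of the iterated logarithm (LIL). This paper asks how far their sequential test and their anytime valid intervals can be improved.

Let $X\in\mathbb R^d$ be covariates and let $Y(1),Y(0)\in[-1,1]$ be potential outcomes. Units are i.i.d. from an unknown distribution $P$, and the ATE is $\theta(P)=\mathbb E_P[Y(1)-Y(0)]$. A *procedure* repeats two steps for $t=1,2,\dots$:

- **Step 1. Treatment assignment.** The experimenter sees $X_t$, draws $A_t$ with probability $\pi_t(a\mid X_t,\mathcal H_{t-1})$, and observes $Y_t=Y_t(A_t)$. The history $\mathcal H_{t-1}$ contains the past data and any independent randomization.
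- **Step 2. Testing.** The experimenter either continues, or stops and rejects $H_0:\theta(P)=0$.

Write $\tau\in\{0,1,\dots,\infty\}$ for the stopping time. The procedure has *level* $\alpha\le 1/2$ if $Q(\tau<\infty)\le\alpha$ for **every** $Q$ with $\theta(Q)=0$. For an effect size $\Delta<e^{-e}$, put
$$\ell=\log(1/\alpha),\qquad L=\log\log(1/\Delta).$$

An oracle who knows $\Delta$ uses a fixed sample of about $2V^*\ell/\Delta^2$ units when $\alpha$ is small. Theorem 4 of Kato et al. (2020) compares their expected stopping time with the oracle sample size. Its side condition fails as $\Delta\to0$ with fixed error probabilities, and Farrell's (1964) lower bound shows that an iterated logarithm must then appear. The natural conjecture for the optimum is $2V^*(\ell+L)/\Delta^2$.

We show that the optimum is instead $(1-\alpha)N(\alpha,\Delta)$, where
$$N(\alpha,\Delta)=\frac{2}{\Delta^2}\,\inf_\pi\,\max\left\{V(\pi)\,\ell,\ \frac{\ell+L}{I(\pi)}\right\}.\tag{1}$$
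Here $V(\pi)$ is the efficiency bound under the assignment probability $\pi$, and $I(\pi)\ge 1/V(\pi)$ is the Fisher information of the path of alternatives.

The reason is that $L$ is the cost of finding the order of magnitude of the effect. Any feature of the data can be used to find it. Only the confirmation that the ATE is nonzero has to rely on a nonparametric estimator of the ATE.

### 1.1 Related Work

Hahn (1998) derives $V(\pi)$, and Hahn, Hirano, and Karlan (2011) minimize it over designs. Armstrong (2022) and Li and Simchi-Levi (2026) extend the bound to general sequential designs with a fixed horizon. Howard et al. (2021) sharpen time-uniform boundaries. Waudby-Smith et al. (2024) and Cook, Mishler, and Ramdas (2024) develop confidence sequences from augmented scores in adaptive experiments.

Lower bounds on stopping times mostly concern one of two limits. The limit $\alpha\to0$ goes back to Chernoff (1959); Sandoval, Waudby-Smith, and Jordan (2026) and Degenne and Serré (2026) give recent results with adaptive sampling. For fixed $\alpha$ and $\Delta\to0$, Farrell (1964) finds the iterated logarithm in one-parameter families. Chen and Li (2015) show that it is needed at most scales of $\Delta$, although not at all of them. Agrawal and Ramdas (2025) study both limits for composite hypotheses in terms of the divergence to the nearest null distribution, which here is about $\Delta^2/(2V(\pi))$.

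This paper adds three things.

- **One formula for both limits.** Equation (1) holds uniformly in $\alpha$ and over all adaptive designs.
- **A different constant.** The divergence to the nearest null distribution does not determine the optimal sample size, and the Neyman allocation need not be optimal.
- **Gains without modeling assumptions.** Our tests and intervals keep their finite-sample guarantees on the whole nonparametric model.

Our tools are known. The lower bound combines a change of measure (Kaufmann, Cappé, and Garivier, 2016) with the counting of scales used by Farrell and by Chen and Li. The test uses betting martingales (Waudby-Smith and Ramdas, 2024), the mixture of Robbins and Siegmund (1970), and minimization over a nuisance parameter (compare Berger and Boos, 1994). Tailoring the test to each null value goes back to Pratt (1961). The new device is to make the bet on the ATE proportional to the hypothesized value of an auxiliary parameter.

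### 1.2 Organization

Section 2 gives the lower bound and studies the optimal assignment probability. Section 3 constructs the experiment, and Section 4 bounds its expected sample size. Section 5 treats confidence sequences, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Sample Size Bound and Optimal Assignment Probability

### 2.1 Paths of Alternatives

Fix $P_0$ with $\theta(P_0)=0$, and write $\mathbb E$ for expectation under $P_0$. Let $f_a(x)$ and $\sigma_a^2(x)$ be the conditional mean and variance of $Y(a)$, and let $\theta_0(x)=f_1(x)-f_0(x)$.

**Assumption 1 (Nondegeneracy).** The functions $\sigma_1$ and $\sigma_0$ are bounded away from zero.

The efficiency bound, its minimizer, and its minimum are
$$V(\pi)=\mathbb E\Big[\sum_a\frac{\sigma_a^2(X)}{\pi(a\mid X)}\Big]+\operatorname{Var}\theta_0(X),\qquad \pi^*(a\mid x)=\frac{\sigma_a(x)}{\sigma_1(x)+\sigma_0(x)},\qquad V^*=V(\pi^*).$$

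**Definition 1 (Regular path).** A family $(P_\Delta)_{\Delta>0}$ is a regular path from $P_0$ if, as $\Delta\to0$:

- $\theta(P_\Delta)=\Delta+o(\Delta)$;
- the law of $X$ has density $1+\Delta s_X(x)+o(\Delta)$ relative to $P_0$;
- the law of $Y(a)$ given $X=x$ has density $1+\Delta s_a(x,y)+o(\Delta)$ relative to $P_0$.

The scores $s_X,s_1,s_0$ are bounded, and the remainders are uniform in $(x,y)$.

Write $\mathbb E_\Delta$ for expectation under $P_\Delta$. With $i_a(x)=\mathbb E[s_a^2(X,Y(a))\mid X=x]$, define
$$I(\pi)=\mathbb E\Big[s_X^2+\sum_a\pi(a\mid X)\,i_a(X)\Big],\qquad I_{\max}=\mathbb E\big[s_X^2+\max_a i_a(X)\big].$$
This completes the definition of (1).

### 2.2 Lower Bound for All Designs and Tests

**Theorem 1 (Lower bound).** *Fix a regular path from a $P_0$ satisfying Assumption 1, and fix $\delta>0$. There are $c>0$ and $Z_0$ with the following property. For every $\alpha\le1/2$, every level-$\alpha$ procedure, and every $Z\ge Z_0$,*
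$$\mathbb E_\Delta[\tau]\ge(1-\delta)(1-\alpha)N(\alpha,\Delta),\qquad \Delta=e^{-z},$$
*for all $z\in[Z,2Z]$ outside a set of Lebesgue measure at most $Z^{1-c}$.*

*If the level is required only at $P_0$, the same holds with $2(\ell+L)/(I_{\max}\Delta^2)$ in place of $N$.*

The proof is in Appendix B. The exceptional set, a vanishing fraction of the scales, allows for tests that concentrate their error budget on a few prespecified effect sizes.

### 2.3 Optimal Treatment-Assignment Probability

**Proposition 1 (Two regimes).** *In the setting of Theorem 1, the following hold.*

1. *$V(\pi)I(\pi)\ge1$ whenever $V(\pi)<\infty$, and $2V^*\ell\le\Delta^2N\le2V^*(\ell+L)$.*
2. *$N$ equals the oracle value $2V^*\ell/\Delta^2$ if and only if*
$$L\le\{V^*I(\pi^*)-1\}\,\ell.\tag{2}$$
3. *If (2) fails, $\pi^*$ attains the infimum in (1) if and only if $i_1(X)=i_0(X)$ almost surely.*
4. *For fixed $\alpha$, $N\sim2L/(I_{\max}\Delta^2)$ as $\Delta\to0$.*

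The proof is in Appendix C.

**Example 1.** Take binary outcomes without covariates, with control mean $1/2$ and treated mean $1/2+\Delta$. If $p$ is the probability of treatment, then $V=1/\{4p(1-p)\}$, $V^*=1$, and $I=4p$. Hence
$$\frac{\Delta^2N}{2}=\begin{cases}\ell, & L\le\ell,\quad\text{attained at }p=1/2,\\[2pt] (\ell+L)^2/(4L), & L>\ell,\quad\text{attained at }p=L/(\ell+L).\end{cases}$$
A sharp LIL boundary under the Neyman allocation gives $\ell+L$.

## 3 The Sequential Experiment

Fix a small $\kappa>0$. A *step function* is a finite rational linear combination of indicators of boxes with rational or infinite endpoints. Step functions form a countable set that is dense in $L^2$ of every Borel probability measure.

### 3.1 Step (1): Treatment Assignment

The test below works with any design satisfying $\pi_t(a\mid x,\mathcal H_{t-1})\ge\kappa$. Our default is the plug-in design of Kato et al. (2020) with a specific learner.

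Enumerate the step functions of $x$ with values in $[-1,1]$. For $j=1,2$, let $\widehat m_{a,j}$ minimize
$$\sum_{r<t}\frac{\mathbb 1[A_r=a]\,\{Y_r^j-\phi(X_r)\}^2}{\pi_r(a\mid X_r,\mathcal H_{r-1})}$$
over the first $t$ functions $\phi$. Put $\widehat\sigma_a^2=(\widehat m_{a,2}-\widehat m_{a,1}^2)_+$ and, reading $0/0$ as $1/2$,
$$\pi_t(a\mid x,\mathcal H_{t-1})=\kappa+(1-2\kappa)\frac{\widehat\sigma_a(x)}{\widehat\sigma_1(x)+\widehat\sigma_0(x)}.\tag{3}$$

### 3.2 Step (2): Testing

A *contrast* is a triple $g=(g_X,g_1,g_0)$ of bounded functions. Its score and parameter are
$$\Psi_t^g=g_X(X_t)+\frac{g_{A_t}(X_t,Y_t)}{\pi_t(A_t\mid X_t,\mathcal H_{t-1})},\qquad b_g(P)=\mathbb E_P\Big[g_X(X)+\sum_ag_a(X,Y(a))\Big].$$
Whatever the design, $\mathbb E_P[\Psi^g_t\mid\mathcal H_{t-1}]=b_g(P)$. Fix constants $B_g\ge1$ with $|\Psi_t^g|\le B_g$.

Let $\mathcal G_0$ consist of the contrasts
$$g^\phi=(\phi_1-\phi_0,\ y-\phi_1,\ \phi_0-y),$$
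where $\phi_1,\phi_0$ are step functions of $x$. Their scores are the A2IPW scores, and their parameter is $\theta(P)$. Write $g^0$ for the case $\phi=0$. Let $\mathcal G\supset\mathcal G_0$ be a countable dictionary of contrasts, with positive weights $p_g$ that sum to one.

For $|b|\le B_g$, define
$$W_t^g(\lambda,b)=\mathbb 1\big[|\lambda|\le 1/(4B_g)\big]\prod_{r\le t}\{1+\lambda(\Psi_r^g-b)\}.$$
Let $\nu$ have density $\{2|\lambda|\log(1/|\lambda|)(\log\log(1/|\lambda|))^2\}^{-1}$ on $0<|\lambda|<e^{-e}$, and let $\omega$ be the standard Cauchy distribution. Put
$$G_t^g(b)=\int W_t^g(\lambda,b)\,\nu(d\lambda),\qquad R_t(b)=\sum_{h\in\mathcal G_0}p_h\int W_t^h(ub,0)\,\omega(du).$$

The process $G^g_t(b)$ tests $b_g=b$ by searching over all scales. The process $R_t(b)$ tests $\theta=0$ with bets of order $b$, so it needs no such search. We reject at the first $t$ with $M_t\ge1/\alpha$, where
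$$M_t=\frac13G_t^{g^0}(0)+\frac13\sum_{g\in\mathcal G}p_g\inf_{|b|\le B_g}\big\{G_t^g(b)+R_t(b)\big\}.\tag{4}$$
Both functions of $b$ are continuous, so $M_t$ is measurable.

**Proposition 2 (Finite-sample validity).** *This test has level $\alpha$ for every dictionary and every design bounded below by $\kappa$.*

*Proof.* Let $\theta(Q)=0$. Substituting $b=b_g(Q)$ in each infimum bounds $M_t$ by a nonnegative $Q$-martingale with initial value at most one. By Ville's inequality, such a martingale reaches $1/\alpha$ with probability at most $\alpha$. ∎

## 4 Theoretical Results about the Expected Sample Size

### 4.1 Attaining the Lower Bound

**Theorem 2 (Matching upper bound).** *Fix a regular path from a $P_0$ satisfying Assumption 1, and fix $\delta>0$. There are $\Delta_0>0$ and, for each $\alpha\le1/2$, a level-$\alpha$ procedure such that*
$$\mathbb E_\Delta[\tau]\le(1+\delta)(1-\alpha)N(\alpha,\Delta)\qquad\text{for all }\Delta\le\Delta_0.$$

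The proofs for this section are in Appendices D and E. The procedure is tuned to the path but not to $\Delta$, and its level holds on the entire null hypothesis. Here and below, the factor $1-\alpha$ comes from rejecting at time zero with probability slightly below $\alpha$. If this randomization is omitted, the bounds hold without that factor.

### 4.2 One Procedure for Unknown Paths

Much of the gain is available without knowing $P_0$ or the path. Let
$$\dot\theta(x)=\mathbb E[Y(1)s_1-Y(0)s_0\mid X=x]$$
be the derivative of the conditional effect along the path. Define $J$ by the last row of the following table that applies to $P_0$.

| Case | Property of $P_0$ | $J$ |
|---|---|---|
| (a) | The ATE is zero | $1/V^*$ |
| (b) | $\theta_0(X)=0$ almost surely | $\mathbb E[\dot\theta^2/(\sigma_1+\sigma_0)^2]$ |
| (c) | $Y(1)$ and $Y(0)$ have the same law given $X$ | $\mathbb E[(s_1-s_0)^2]/4$ |

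**Theorem 3 (A single procedure).** *For every $\delta>0$ and $\alpha\le1/2$ there is a level-$\alpha$ procedure, depending only on $(\alpha,\delta)$, with the following property. For every $P_0$ satisfying Assumption 1 and every regular path from it, there is $\Delta_0>0$, not depending on $\alpha$, such that*
$$\mathbb E_\Delta[\tau]\le(1+\delta)(1-\alpha)\,\frac2{\Delta^2}\max\Big\{V^*\ell,\ \frac{\ell+L}{J}\Big\}\qquad\text{for all }\Delta\le\Delta_0.\tag{5}$$
*The bound is sharp given $(P_0,J)$. For every regular path there is a regular path from $P_0$ with the same $J$ and with $I(\pi)=J$ for all $\pi$. Along that path, (5) matches Theorem 1.*

By Proposition 1, $J\ge1/V^*$. Up to the factor $1+\delta$, the bound therefore never exceeds $2V^*(\ell+L)/\Delta^2$.

Case (c) describes an ATE that is small because the treatment changes the outcome distribution only slightly. Its base point is observationally equivalent to Fisher's sharp null hypothesis $Y(1)=Y(0)$. Consider a path in this case with $s_X=0$ and $s_1=-s_0$, and fix $\alpha$. Then (5) also matches the last statement of Theorem 1. On such paths, *a zero ATE can be rejected as fast, to first order, as the sharp null can be rejected by any design and test.*

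**Example 2.** Let outcomes be binary with conditional mean $1/2$, except on an unknown covariate subgroup of probability $q$. On that subgroup, the treated and control means are $1/2\pm\Delta/(2q)$. Then $V^*=1$ and $I(\pi)=J=1/q$. The procedure attains the optimum, with
$$N=\frac2{\Delta^2}\max\{\ell,\ q(\ell+L)\}.$$
For fixed $\alpha$, this is asymptotically a fraction $q$ of the sample size suggested by the efficiency bound.

### 4.3 Removing the Iterated Logarithm

For fixed $\alpha$, Theorem 1 rules out the oracle order $\Delta^{-2}$ along every regular path. That order can be attained along an irregular path.

**Proposition 3 (Oracle order).** *Let $Y(0)$ be uniform on $[-1,0]$ and independent of $X$, and let $Y(1)=Y(0)+\Delta$. The procedure of Theorem 3 satisfies $\mathbb E_\Delta[\tau]\le C\ell/\Delta^2$ for all small $\Delta$, with $C$ independent of $\alpha$ and $\Delta$.*

## 5 Anytime Valid Confidence Intervals

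Theorem 3 of Kato et al. (2020) gives an LIL-type confidence sequence for the ATE. With the best LIL constant, intervals of this kind have radius about $\sqrt{2V^*\log\log t/t}$.

Call $P$ *homogeneous* if its conditional average effect is almost surely constant. For such $P$, the bound $V^*(P)$ is the arithmetic mean of $(\sigma_1+\sigma_0)^2$. Define
$$V^\circ(P)=\begin{cases}1/\mathbb E_P[(\sigma_1+\sigma_0)^{-2}], & P\text{ homogeneous},\\ V^*(P), &\text{otherwise},\end{cases}\qquad r_t(P)=\sqrt{\frac{2V^\circ(P)\log\log t}{t}}.$$
A sequence of sets $(C_t)$ is *valid* if $P(\theta(P)\in C_t\text{ for all }t)\ge1-\alpha$ for every $P$.

**Theorem 4 (Optimal radius).** *Fix $\alpha\le1/2$ and $\delta\in(0,1)$.*

1. *There are a design and a valid sequence such that, for every $P$ satisfying Assumption 1,*
$$P\big(|\mu-\theta(P)|\le(1+\delta)\,r_t(P)\text{ for all }\mu\in C_t\big)\to1.$$
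2. *No design and valid sequence satisfy this with $1-\delta$ in place of $1+\delta$ for every homogeneous $P$ satisfying Assumption 1.*

The proof is in Appendix F. The harmonic mean can be an arbitrarily small fraction of the arithmetic mean. The intervals thus gain as much as if homogeneity had been assumed, and they remain valid when it fails.

## 6 Conclusion

We determined the first-order optimal sample size for sequential testing of the ATE along regular paths, over all adaptive designs and tests. The efficiency bound sets the cost of confirming an effect, while the Fisher information of the path sets the cost of locating its scale. The gains resemble Hodges' superefficiency in that they occur near special distributions. Here, however, validity is exact and there is no first-order loss elsewhere.

The sample size and radius results are asymptotic. Their remainders include the logarithms of the dictionary weights, which may dominate at practical sample sizes because $L$ grows slowly. Choosing a small dictionary with good finite-sample performance remains open.

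## Appendix A: Preliminaries

Let $P_X$ denote the covariate law and $P_{a,x}$ the law of $Y(a)$ given $X=x$. Define
$$K_\pi(P,Q)=\mathrm{KL}(P_X,Q_X)+\sum_a\mathbb E_P\big[\pi(a\mid X)\,\mathrm{KL}(P_{a,X},Q_{a,X})\big].$$

**Lemma 1 (Change of measure).** *Suppose that the log density ratios of these laws are bounded and that $0<m=\mathbb E_P[\tau]<\infty$. Put*
$$\bar\pi(a\mid x)=\frac1m\,\mathbb E_P\sum_{t\le\tau}\pi_t(a\mid x,\mathcal H_{t-1}).$$
*For every event $B\subset\{\tau<\infty\}$ determined at time $\tau$,*
$$mK_{\bar\pi}(P,Q)\ge P(B)\log\{1/Q(B)\}-\log2.$$
*The term $\log 2$ can be dropped if $P(B)=1$.*

*Proof.* Let $\Lambda$ be the log likelihood ratio at time $\tau$. The assignment probabilities cancel in $\Lambda$, and $\{\tau\ge t\}$ is determined by $\mathcal H_{t-1}$. Summing the conditional means of the increments gives $\mathbb E_P\Lambda=mK_{\bar\pi}(P,Q)$.

We have $\mathbb E_P[e^{-\Lambda};B]=Q(B)$ and $\mathbb E_P[e^{-\Lambda};B^c]\le1$. Jensen's inequality on each event gives
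$$\mathbb E_P\Lambda\ge P(B)\log\frac{P(B)}{Q(B)}+P(B^c)\log P(B^c).$$
Finally, the binary entropy is at most $\log2$. ∎

**Lemma 2 (Lower tail of a product).** *Let $\overline W_t$ be an average, under a fixed probability measure, of products $\prod_{r\le t}(1+\xi_r)$. Suppose that each sequence $(\xi_r)$ is adapted, with $|\xi_r|\le1/2$ and $\mathbb E_P[\xi_r-2\xi_r^2\mid\mathcal H_{r-1}]\ge\gamma$. Then $P(\overline W_t\le x)\le xe^{-\gamma t}$.*

*Proof.* Since $(1+\xi)^{-1}\le1-\xi+2\xi^2$, the reciprocal of each product has mean at most $e^{-\gamma t}$. By Jensen's inequality, so does $1/\overline W_t$. Apply Markov's inequality. ∎

For a fixed compact interval $\mathcal U$ of positive length that does not contain zero, the definition of $\nu$ gives
$$-\log\nu(\Delta\,\mathcal U)=L+O(\log L).\tag{6}$$

## Appendix B: Proof of Theorem 1

Fix a small $\varepsilon>0$. All $o(1)$ terms refer to $Z\to\infty$ and are uniform in $\alpha$, the procedure, and $z\in[Z,2Z]$.

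Let $m=\mathbb E_\Delta[\tau]$. We may assume $m\le2V^*(\ell+L)/\Delta^2$, since otherwise both claims follow from Proposition 1. Take $\bar\pi$ from Lemma 1 with $P=P_\Delta$, and set $\pi=(\bar\pi+\varepsilon)/(1+2\varepsilon)$. Then
$$K_{\bar\pi}\le(1+2\varepsilon)K_\pi.$$
Both $V(\pi)$ and $I(\pi)$ lie between positive constants that depend only on $\varepsilon$ and the path.

**Step 1: The nearest null distribution.** Let $f_a^\Delta$ and $\theta_\Delta(\cdot)$ be the conditional means and the conditional effect under $P_\Delta$. Define $Q_v$ by the following densities relative to $P_\Delta$, for $X$ and for $Y(a)$ given $X$:
$$1-v\{\theta_\Delta(x)-\theta(P_\Delta)\},\qquad 1-v(2a-1)\frac{y-f_a^\Delta(x)}{\pi(a\mid x)}.$$
The perturbations are bounded by a constant times $v$. Direct expansion gives
$$\theta(Q_v)=\theta(P_\Delta)-v\{V(\pi)+o(1)\}+O(v^2),$$
$$K_\pi(P_\Delta,Q_v)=\tfrac12v^2\{V(\pi)+o(1)\}+O(v^3).$$
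By continuity, $\theta(Q_v)=0$ for some $v=(1+o(1))\Delta/V(\pi)$. Lemma 1 with $B=\{\tau<\infty\}$ now yields, for large $Z$,
$$(1+3\varepsilon)\,m\Delta^2/2\ge V(\pi)\,\ell.\tag{7}$$

**Step 2: Counting scales at $P_0$.** Let $H=2V^*(\ell+\log2Z)/\varepsilon$ and
$$B_z=\{\varepsilon^2e^{2z}<\tau\le He^{2z}\}.$$
For each finite value of $\tau$, the set of $z$ for which $B_z$ occurs has length at most $\log(H/\varepsilon^2)$. Therefore
$$\int_Z^{2Z}P_0(B_z)\,dz\le\alpha\log(H/\varepsilon^2).\tag{8}$$
By Markov's inequality, $P_0(B_z)\le\alpha Z^{\varepsilon-1}\log(H/\varepsilon^2)$ outside a set of measure at most $Z^{1-\varepsilon}$. Since $L=\log z=\log Z+O(1)$, for all remaining $z$ and large $Z$ we have
$$\log\{1/P_0(B_z)\}\ge(1-2\varepsilon)(\ell+L).$$

**Step 3: Changing measure to $P_0$.** Markov's inequality gives $P_\Delta(\tau>He^{2z})\le\varepsilon$. Uniformly in the assignment probability $\pi'$,
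$$K_{\pi'}(P_\Delta,P_0)=\tfrac12\Delta^2\{I(\pi')+o(1)\}.$$
The first $\lfloor\varepsilon^2/\Delta^2\rfloor$ rounds therefore carry divergence at most $I_{\max}\varepsilon^2$. By Pinsker's inequality, $P_\Delta(\tau\le\varepsilon^2e^{2z})\le\alpha+\varepsilon\sqrt{I_{\max}}$.

Hence $P_\Delta(B_z)\ge1-\alpha-C\varepsilon$, where $C=1+\sqrt{I_{\max}}$. Lemma 1 and Step 2 give, for large $Z$,
$$(1+3\varepsilon)\,m\Delta^2/2\ge(1-\alpha-C\varepsilon)(1-3\varepsilon)\frac{\ell+L}{I(\pi)}.\tag{9}$$

**Conclusion.** Inequalities (7) and (9) involve the same $\pi$. Taking their maximum and choosing $\varepsilon$ small proves the first claim, with $c=\varepsilon$. Inequality (9) uses the level only at $P_0$, and $I(\pi)\le I_{\max}$. This proves the second claim. ∎

## Appendix C: Proof of Proposition 1

The normalization $\theta(P_\Delta)=\Delta+o(\Delta)$ says that
$$1=\mathbb E\Big[\theta_0(X)s_X+\sum_a(2a-1)\{Y(a)-f_a(X)\}s_a\Big].$$
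Cauchy–Schwarz gives $V(\pi)I(\pi)\ge1$. Using $V(\pi)\ge V^*$ and evaluating (1) at $\pi^*$ proves part 1 and the sufficiency of (2).

For necessity, use
$$V(\pi)-V^*=\mathbb E\Big[(\sigma_1+\sigma_0)^2\,\frac{\{\pi(1\mid X)-\pi^*(1\mid X)\}^2}{\pi(1\mid X)\,\pi(0\mid X)}\Big].$$
If the infimum in (1) is $V^*\ell$, every minimizing sequence converges to $\pi^*$ in $L^2$. Its information converges to $I(\pi^*)$, so $(\ell+L)/I(\pi^*)\le V^*\ell$. This is (2).

If $i_1=i_0$, then $I$ is constant and $\pi^*$ is optimal. Otherwise, let $\pi^\dagger$ always choose an arm with the larger $i_a(x)$, and put $\pi^\eta=(1-\eta)\pi^*+\eta\pi^\dagger$. Then $I(\pi^\eta)$ increases strictly to $I_{\max}$, while $V(\pi^\eta)\le V^*/(1-\eta)$. When (2) fails, the second term in (1) strictly dominates at $\pi^*$, so a small $\eta$ improves on $\pi^*$. This proves part 3.

In either case, taking $\eta$ close to one and using $N\ge2L/(I_{\max}\Delta^2)$ proves part 4. ∎

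## Appendix D: Expected Stopping Time of the Test

Consider a regular path and any sequence of pairs $(\alpha,\Delta)$ with $\Delta\to0$. The designs may depend on $\alpha$ and are bounded below by $\kappa$. For a fixed $\pi\ge\kappa$, put
$$d_t=\int\big|\pi_t(1\mid x,\mathcal H_{t-1})-\pi(1\mid x)\big|\,P_0(dx).$$
The designs *settle at* $\pi$ if $n^{-1}\sum_{t\le n}\mathbb E_\Delta d_t\to0$ whenever $n\asymp(\ell+L)/\Delta^2$.

For a contrast with $b_g(P_0)=0$, let $\beta_g=\lim b_g(P_\Delta)/\Delta$. Let $v_g$ be the second moment of $\Psi^g$ under $P_0$ and $\pi$. If $\beta_g\ne0$, then $v_g>0$.

**Lemma 3.** *Suppose that the designs settle at $\pi$, and that $g\in\mathcal G$ satisfies $b_g(P_0)=0$ and $\beta_g>0$. Then the test (4) satisfies*
$$\mathbb E_\Delta[\tau]\le\frac2{\Delta^2}\Big[\max\Big\{V(\pi)\ell,\ \frac{v_g}{\beta_g^2}(\ell+L)\Big\}+o(\ell+L)\Big].$$

*Proof.* Fix $\varepsilon>0$. By density, some $h\in\mathcal G_0$ has $v_h\le V(\pi)+\varepsilon$. It also has $b_h(P_0)=0$ and $\beta_h=1$. Set
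$$n=\Big\lceil\frac2{\Delta^2}\Big[\max\Big\{v_h\ell,\ \frac{v_g}{\beta_g^2}(\ell+L)\Big\}+\varepsilon(\ell+L)\Big]\Big\rceil.$$

**Step 1: Expansion of the products.** The scores are bounded, their conditional mean is $b_g(P_\Delta)$, and $n\Delta^2\to\infty$. Chebyshev's inequality gives $(n\Delta)^{-1}\sum_{t\le n}\Psi_t^g\to\beta_g$ in probability.

The conditional second moments are $v_g+O(d_t+\Delta)$, so $n^{-1}\sum_{t\le n}(\Psi_t^g)^2\to v_g$ in probability. Using $\log(1+x)=x-x^2/2+O(|x|^3)$, we obtain
$$\frac{\log W_n^g(u\Delta,k\Delta)}{n\Delta^2}\longrightarrow u(\beta_g-k)-\frac{u^2v_g}2\tag{10}$$
in probability, uniformly for $(u,k)$ in compact sets. The same holds for $h$.

**Step 2: Every value of $b$ is rejected.** Let $\zeta>0$. The following bounds hold simultaneously, with probability tending to one.

- *Case $b\le\eta\Delta$, for a small constant $\eta>0$.* For $\lambda>0$, the product $W_n^g(\lambda,b)$ is nonincreasing in $b$. Restrict the mixture to $\Delta\,\mathcal U$, where $\mathcal U$ is a short interval around $\beta_g/v_g$. For small enough $\eta$ and $\mathcal U$, (6) and (10) give
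$$\log G_n^g(b)\ge n\Delta^2\Big(\frac{\beta_g^2}{2v_g}-\zeta\Big)-L-O(\log L).$$
- *Case $b\ge2\beta_g\Delta$.* For $\lambda<0$, the product is nondecreasing in $b$. A short interval around $-\beta_g/v_g$ gives the same bound.
- *Case $\eta\Delta\le b\le2\beta_g\Delta$.* Let $\mathcal U$ be a short interval around $1/v_h$. The set $\{u:ub\in\Delta\,\mathcal U\}$ has $\omega$-measure bounded away from zero, uniformly over these $b$. Thus (10) for $h$ gives
$$\log R_n(b)\ge n\Delta^2\Big(\frac1{2v_h}-\zeta\Big)-O(1).$$

If $\zeta$ is small enough, each right side exceeds $\ell$ by a positive multiple of $\ell+L$. This absorbs the factor $p_g/3$ in (4). Hence $P_\Delta(\tau>n)\to0$.

**Step 3: The tail.** Let $B=B_{g^0}$ and $\mathcal U_0=[1/(16B^2),1/(8B^2)]$. For $\lambda\in\Delta\,\mathcal U_0$ and small $\Delta$, the variables $\xi_t=\lambda\Psi_t^{g^0}$ satisfy Lemma 2 with $\gamma=\Delta^2/(32B^2)$. The first term of (4), together with (6), gives
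$$P_\Delta(\tau>t)\le\exp(\ell+2L-\gamma t).$$
Splitting the sum of these probabilities at $n$ and at $(\ell+2L)/\gamma$ yields
$$\mathbb E_\Delta[\tau]\le n+\frac{\ell+2L}{\gamma}P_\Delta(\tau>n)+O(\Delta^{-2})=n+o\Big(\frac{\ell+L}{\Delta^2}\Big).$$
Since $\varepsilon$ was arbitrary, the lemma follows. ∎

## Appendix E: Proofs for Section 4

Two reductions apply to both theorems.

First, uniformity in $\alpha$ follows if every sequence of pairs $(\alpha,\Delta)$ with $\Delta\to0$ has a subsequence along which the bound eventually holds.

Second, it suffices to prove the bounds without the factor $1-\alpha$. Indeed, reject at time zero with probability $(1-\varepsilon)\alpha$, and otherwise run the procedure at level $\varepsilon\alpha$. This has level $\alpha$. It changes $\ell$ by a constant and multiplies the expected sample size by $1-\alpha+\varepsilon\alpha\le(1+\varepsilon)(1-\alpha)$.

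### E.1 Proof of Theorem 2

For $\rho\in[0,1]$, put $F_\rho(\pi)=\max\{\rho V(\pi),1/I(\pi)\}$. With $\rho=\ell/(\ell+L)$,
$$N=\frac{2(\ell+L)}{\Delta^2}\inf_\pi F_\rho(\pi),\qquad \inf_\pi F_\rho(\pi)\ge\frac1{I_{\max}}.$$

**The design.** Replacing $\pi$ by $\kappa+(1-2\kappa)\pi$ increases $F_\rho$ by a factor of at most $1/(1-2\kappa)$. On designs bounded below by $\kappa$, the function $F_\rho(\pi)$ is convex in $\pi$ and uniformly Lipschitz in $\rho$. Choose near-minimizers on a fine grid of values of $\rho$ and interpolate linearly. For small $\kappa$, this gives a curve $\rho\mapsto\pi^{(\rho)}$ that is Lipschitz in the supremum norm and satisfies
$$F_\rho(\pi^{(\rho)})\le(1+\delta/2)\inf_\pi F_\rho(\pi)\qquad\text{for all }\rho.$$
In round $t$, use $\pi^{(\rho_t)}$ with $\rho_t=\ell/\{\ell+\log\log(t+15)\}$.

Pass to a subsequence along which $\ell/(\ell+L)\to\rho_\infty$. Let $n\asymp(\ell+L)/\Delta^2$ and fix $\eta>0$. Uniformly for $\eta n\le t\le n$,
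$$\log\log(t+15)=L+o(\ell+L).$$
Thus the designs settle at $\pi=\pi^{(\rho_\infty)}$.

**The dictionary.** Add to $\mathcal G_0$ all contrasts $g=(s_X,\phi_1s_1,\phi_0s_0)$, where $\phi_1,\phi_0$ are step functions of $x$. They satisfy $b_g(P_0)=0$ and
$$\beta_g=\mathbb E\Big[s_X^2+\sum_a\phi_ai_a\Big],\qquad v_g=\mathbb E\Big[s_X^2+\sum_a\frac{\phi_a^2\,i_a}{\pi(a\mid X)}\Big].$$
As $\phi_a\to\pi(a\mid\cdot)$ in $L^2$, both tend to $I(\pi)$. Lemma 3 gives
$$\limsup\frac{\Delta^2\,\mathbb E_\Delta[\tau]}{2(\ell+L)}\le F_{\rho_\infty}(\pi^{(\rho_\infty)}).$$
Continuity of $\rho\mapsto F_\rho(\pi^{(\rho)})$ completes the proof. ∎

### E.2 Proof of Theorem 3

**The design.** Use (3). By Azuma's inequality and a union bound, the $t$ normalized empirical losses are within $O_p(\sqrt{\log t/t})$ of their population values, uniformly in $P$. The population losses under $P_\Delta$ and $P_0$ differ by $O(\Delta)$.

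By density of the step functions, each $\widehat m_{a,j}$ therefore converges in probability, in $L^2(P_0)$, to the corresponding conditional moment. This holds as $t\to\infty$ and $\Delta\to0$ jointly. Assumption 1 and bounded convergence show that the design settles at $\pi=\kappa+(1-2\kappa)\pi^*$. In particular, $V(\pi)\le V^*/(1-2\kappa)$.

**The dictionary.** Let $\mathcal G$ consist of all contrasts $w\,g^\phi$ and $(0,\psi,-\psi)$, where $w(x)$, $\phi_a(x)$, and $\psi(x,y)$ are step functions.

- *Case (a).* The contrast $g^\phi$ has $b_g(P_0)=0$ and $\beta_g=1$. As $\phi_a\to f_a$, its $v_g$ tends to $V(\pi)$.
- *Case (b).* The contrast $w\,g^\phi$ has $b_g(P_0)=\mathbb E[w\theta_0]=0$ and $\beta_g=\mathbb E[w\dot\theta]$. As $\phi_a\to f_a$, its $v_g$ tends to at most $\mathbb E[w^2(\sigma_1+\sigma_0)^2]/(1-2\kappa)$. Let $w$ approximate $\dot\theta/(\sigma_1+\sigma_0)^2$.
- *Case (c).* Here $\pi=1/2$. The contrast $(0,\psi,-\psi)$ has $b_g(P_0)=0$, $\beta_g=\mathbb E[\psi(s_1-s_0)]$, and $v_g=4\mathbb E[\psi^2]$. Let $\psi$ approximate $s_1-s_0$.

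In each case, $\inf_g v_g/\beta_g^2\le1/\{(1-2\kappa)J\}$. Lemma 3 proves (5), with $\kappa$ depending only on $\delta$.

**Sharpness.** Given a path, take the path from $P_0$ with densities $1+\Delta\tilde s$, where
$$\begin{aligned}
\text{(a)}\quad&\tilde s_X=\theta_0/V^*, &&\tilde s_a=(2a-1)(y-f_a)/\{V^*\pi^*(a\mid x)\};\\
\text{(b)}\quad&\tilde s_X=0, &&\tilde s_a=(2a-1)\,\dot\theta\,(y-f_a)/\{\sigma_a(\sigma_1+\sigma_0)\};\\
\text{(c)}\quad&\tilde s_X=0, &&\tilde s_a=(2a-1)(s_1-s_0)/2.
\end{aligned}$$
These scores are bounded and centered, the ATE has derivative one, and $J$ is unchanged. In each case $\tilde i_1=\tilde i_0$, and substitution gives $I(\pi)=J$ for every $\pi$. Hence $N=2\Delta^{-2}\max\{V^*\ell,(\ell+L)/J\}$. ∎

### E.3 Proof of Proposition 3

Take $g=(0,\psi,-\psi)$ with $\psi=\mathbb 1[y>0]$. Then $0\le\Psi_t^g\le1/\kappa$, with conditional mean $\Delta$ and conditional second moment at most $\Delta/\kappa$.

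For $b\le\Delta/2$, monotonicity bounds $G_t^g(b)$ below by a constant times an average of $W_t^g(\lambda,\Delta/2)$ over $\lambda\in[\lambda_0/2,\lambda_0]$. For a small constant $\lambda_0$, Lemma 2 applies to this average with $\gamma=c\Delta$. For $b\ge3\Delta/2$, the same argument applies with negative $\lambda$.

For $\Delta/2\le b\le3\Delta/2$, the process $R_t(b)$ is at least a constant times the uniform average of $W_t^{g^0}(\lambda,0)$ over $\Delta\,\mathcal U_0$. Lemma 2 applies to this average with $\gamma=c\Delta^2$.

The three averages do not depend on $b$. Therefore $P_\Delta(\tau>t)\le C\alpha^{-1}e^{-c\Delta^2t}$. Summing the minimum of this bound and one over $t$ proves the claim. ∎

## Appendix F: Proof of Theorem 4

### F.1 Upper Bound

Use the design (3) and the dictionary $\{w\,g^\phi\}$. For $\mu\in[-2,2]$, define $M_t(\mu)$ by (4), with each score $w(X_t)\Psi_t^{g^\phi}$ replaced by $w(X_t)(\Psi_t^{g^\phi}-\mu)$. Choose the bounds $B_g$ uniformly in $\mu$. Let
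$$C_t=\{\mu\in[-2,2]:M_t(\mu)<1/\alpha\}.$$
The proof of Proposition 2 shows that this sequence is valid.

Fix $P$ and write $\theta=\theta(P)$. As in Appendix E.2, the design converges to $\kappa+(1-2\kappa)\pi^*$. If $P$ is homogeneous, let $w$ approximate $(\sigma_1+\sigma_0)^{-2}$. Otherwise, let $w=1$. In both cases, $w(X_t)(\Psi_t^{g^\phi}-\theta)$ has conditional mean zero.

Let $v$ be its limiting second moment and let $\beta=\mathbb E_P[w]>0$. Take $\kappa$ small in terms of $\delta$ alone. Then $w$ and $\phi$ can be chosen so that $v/\beta^2<(1+\delta)^2V^\circ(P)$.

Put $\Delta=(1+\delta)r_t(P)$. Then $L\sim\log\log t$, and $t\Delta^2\beta^2/(2v)\ge(1+c)L$ for some $c>0$ and all large $t$. Write $\mu=\theta-j\Delta$, and fix a large constant $D$. Uniformly for $j\in[1,D]$, expansion (10) holds with $n=t$ and limit $u(j\beta-k)-u^2v/2$. For the ATE scores, it holds with slope $j$.

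Now argue as in Step 2 of Lemma 3.

- For $b\le\eta\Delta$, bets near $\Delta\beta/v$ make $G_t^g(b)$ diverge.
- For $b\ge(D+1)\beta\Delta$, bets near $-\Delta\beta/v$ do the same.
- For the remaining $b$, we have $\log R_t(b)\ge c't\Delta^2-O(1)\to\infty$ for some $c'>0$.

These statements hold in probability, uniformly in $b$ and $j\in[1,D]$.

For $j\ge D$, use the first term of (4) with bets in $[\Delta,2\Delta]$. These products increase with $j$. At $j=D$, their logarithms are at least $t\Delta^2\{D-2B_{g^0}^2-o_p(1)\}$. This exceeds $2L$ when $D$ is large, so the mixture diverges by (6).

The case $j\le-1$ is symmetric. Thus every $\mu$ with $|\mu-\theta|\ge\Delta$ is excluded simultaneously, with probability tending to one.

### F.2 Lower Bound

Suppose that such a design and sequence exist. Fix a homogeneous $P$ satisfying Assumption 1, with effect $\theta$ and $v=V^\circ(P)$. Let $P_\eta$ have the same covariate law and the conditional outcome densities
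$$1+\eta\,(2a-1)\frac{y-f_a(x)}{\sigma_a(\sigma_1+\sigma_0)}$$
relative to $P$, for $|\eta|\le2\eta_0$ with $\eta_0$ small.

Each $P_\eta$ satisfies Assumption 1 and is homogeneous with effect $\theta+\eta$. Moreover, $V^\circ(P_\eta)=v\{1+O(\eta_0)\}$. For $|\eta|\le\eta_0$, $0<\Delta\le\eta_0$, and every $\pi$,
$$K_\pi(P_{\eta+\Delta},P_\eta)\le\frac{\Delta^2}{2v}\{1+O(\eta_0)\}.$$

Let $\tau_\eta$ be the first $t$ with $\theta+\eta\notin C_t$. Validity gives $P_\eta(\tau_\eta<\infty)\le\alpha$. Put
$$\Delta=e^{-z},\qquad n_z=\lfloor2(1-\delta)v\,e^{2z}\log z\rfloor,\qquad B_{\eta,z}=\{\varepsilon^2e^{2z}<\tau_\eta\le n_z\}.$$
Let $\operatorname{avg}$ denote the uniform average over $|\eta|\le\eta_0$.

For small $\eta_0$ and large $z$, the claimed radius at time $n_z$ is less than $\Delta$ throughout the family. Dominated convergence, after translating $\eta$ by $\Delta$, gives $\operatorname{avg}P_{\eta+\Delta}(\tau_\eta>n_z)\to0$. Pinsker's inequality gives $P_{\eta+\Delta}(\tau_\eta\le\varepsilon^2e^{2z})\le\alpha+C\varepsilon$. For small $\varepsilon$ and large $z$, it follows that
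$$\operatorname{avg}P_{\eta+\Delta}(B_{\eta,z})\ge1/4.$$

Consider the log likelihood ratio of $P_{\eta+\Delta}$ to $P_\eta$ at time $n_z$. Under $P_{\eta+\Delta}$, its compensator is at most $(1-\delta)\{1+O(\eta_0)\}\log z$, and its martingale part has variance $O(\log z)$. For small $\eta_0$, it therefore exceeds $(1-\delta/2)\log z$ with probability $o(1)$, uniformly in $\eta$. Changing measure gives
$$\operatorname{avg}P_\eta(B_{\eta,z})\ge\tfrac18\,z^{-1+\delta/2}\qquad\text{for all large }z.$$

The integral of the right side over $[Z,2Z]$ is of order $Z^{\delta/2}$. The counting argument behind (8) bounds the integral of the left side by $O(\log\log Z)$. This is a contradiction. ∎
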